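# Training Twice Can Replace Group Labels: Logistic Gradient Descent under Spurious Correlations without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether training dynamics can substitute for group labels when a classifier is corrected for spurious correlations. We study logistic regression on frozen, bounded features of fixed dimension. Labels are noiseless, and the classes touch along a hyperplane with regular one-sided densities. A spurious correlation at this hyperplane keeps the worst-group test error of Gradient Descent at order $T^{-1/3}$ after $T$ steps. Group weights that cancel the correlation improve it to $O(T^{-2/3})$.

We prove three results on methods that never see a group label. First, when one spurious direction separates two groups, Just Train Twice has the same error exponent and leading constant as reweighting with the true groups, even if it flags a vanishing fraction of the minority. Second, among positive, nonincreasing, Lipschitz functions of the first model's margin, multiples of the loss are the only weights that improve the exponent on every such distribution. Third, extrapolating $k+1$ checkpoints of one unweighted run gives error $O(T^{-(k+1)/3})$ for densities of regularity $k$, which can beat every fixed positive group reweighting.

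With $n$ samples, these rates hold up to an additive $O(T^{-1/6}\sqrt{\log n/n})$, for $T$ up to order $(n/\log n)^3$. For one-pass SGD, the difference of two averaged checkpoints has worst-group error $O(T^{-2/3})$ in probability.

| Method | Uses group labels | Worst-group test error |
|---|---|---|
| Unweighted training | no | $\Theta(T^{-1/3})$ |
| Retraining with weights $1-p_y$ | no | $\Theta(T^{-1/3})$ |
| Retraining with weights $-\log p_y$ | no | $O(T^{-1/2})$ |
| Best group weights | yes | $\Theta(T^{-2/3})$ |
| Just Train Twice, same upweighting factor | no | $\Theta(T^{-2/3})$, same constant |
| Extrapolation of $k+1$ checkpoints | no | $O(T^{-(k+1)/3})$ |

Table 1: Rates in Example 2.3 with infinite data, regularity $k\ge2$ and condition (11). Here $p_y$ is the probability that the first model assigns to the true label.

## 1 Introduction

A classifier trained by Empirical Risk Minimization (ERM) uses whatever agrees with the label on most of the data. It then fails on the minority for which that agreement breaks. Balancing the groups is an effective remedy (Idrissi et al., 2022), even when only the last layer is retrained (Kirichenko et al., 2023), but it requires group labels. Just Train Twice (JTT; Liu et al., 2021) upweights the mistakes of a first model instead. Related methods use that model's confidence (Qiu et al., 2023) or its gradients (Kenfack et al., 2025).

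Lompo and Kenfack seek a foundation for these methods in the learning speed of each group. For data with a positive margin, they state that the average of $1-p_y$ over a group of proportion $\varepsilon$ decays like $1/(\varepsilon hT)$, where $h$ is the learning rate. This explains why minority examples look hard. It leaves open whether the retrained classifier is as good as one trained with the true groups. Moreover, with a positive margin the first model eventually makes no mistakes, so JTT has nothing to upweight.

In this work we answer that question when the classes touch. Late training then depends only on a thin layer around the decision boundary, and the spurious correlation leaves a bounded offset in the weights. This has three consequences.

- If one spurious direction separates the groups, the first model misclassifies exactly the minority inside that layer. JTT therefore reproduces the true group weights where they matter (Theorem 4.3).
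- In general, the equation defining the offset says that weighting examples by their loss cancels the correlation at the boundary. Up to scale, no other positive, nonincreasing, Lipschitz rule always does so (Theorem 4.4).
- Late checkpoints share nearly the same offset, so it can be removed without retraining (Theorems 4.5 and 4.6).

## 2 Problem Setup

Let $P$ be the law of $(x,y,g)$. The vector $x\in\mathbb R^d$, with $d\ge2$ and $\|x\|\le1$, comes from a frozen feature extractor. The label is $y\in\{\pm1\}$. There are finitely many groups $g$, with proportions $\varepsilon_g>0$. An unknown unit vector $v$ satisfies $y\,v\cdot x>0$ almost surely. We write

$$a:=yx=uv+\xi,\qquad u>0,\quad \xi\in H:=v^\perp. \tag{1}$$

Thus $u$ is the distance to the true boundary, and $\xi$ measures how the remaining features agree with the label. All measures on $H$ below are carried by its unit ball.

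**Assumption 2.1** (Touching classes, regularity $k\ge1$).

*(i) For some $\delta>0$, we have $P(u\in du,\ \xi\in\cdot\,,\ g)=\mu_g^u(\cdot)\,du$ on $(0,\delta]$. There are finite signed measures $\mu_{g,j}$ such that*

$$\Big\|\mu_g^u-\sum_{j=0}^{k-1}u^j\mu_{g,j}\Big\|_{\rm TV}\le Cu^k. \tag{2}$$

*(ii) The boundary measure $\mu:=\sum_g\mu_{g,0}$ satisfies $\mu\ge\nu$ for a measure $\nu$ that is invariant under $\xi\mapsto-\xi$ and has $\int\xi\xi^\top d\nu\succ0$ on $H$.*

This assumption is in force throughout. Part (i) allows the density of $x$ to jump across the boundary. Part (ii) says that both labels reach a common part of the boundary that spans $H$.

Let $\ell(m)=\log(1+e^{-m})$, $\sigma(m)=1/(1+e^{-m})$ and $\Lambda(m)=\int_m^\infty\ell$.

**Definition 2.2** (Boundary correlation). *For a finite measure $\pi$ on $H$ and $z\in H$, set*

$$\operatorname{corr}(\pi)=\int\xi\,d\pi,\qquad \Phi_\pi(z)=\int\Lambda(z\cdot\xi)\,d\pi. \tag{3}$$

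*The data has a* spurious correlation at the boundary *if $\operatorname{corr}(\mu)\neq0$.*

Differentiation gives

$$\nabla\Phi_\pi(z)=-\int\ell(z\cdot\xi)\,\xi\,d\pi,\qquad \nabla^2\Phi_\pi(z)=\int\sigma(-z\cdot\xi)\,\xi\xi^\top d\pi. \tag{4}$$

Suppose $\pi\ge c\nu$ with $c>0$. Since $\sigma(m)+\sigma(-m)=1$, we have $\nabla^2\Phi_\pi\succeq\frac c2\int\xi\xi^\top d\nu$. Hence $\Phi_\pi$ is strongly convex and has a unique minimizer $\zeta(\pi)$. By (4), $\zeta(\pi)=0$ if and only if $\operatorname{corr}(\pi)=0$. We write $\zeta^*=\zeta(\mu)$.

**Example 2.3** (A binary spurious attribute). Let $x=(\mathbf r,\mathbf s)$. The relevant features $\mathbf r$ have a $C^k$ density $f$ on $\mathbb R^{d-1}$. It is supported in the ball of radius $1/2$ and is not identically zero on the hyperplane $\Gamma=\{v\cdot\mathbf r=0\}$. The label is $y=\operatorname{sign}(v\cdot\mathbf r)$. Independently of $\mathbf r$, an example belongs to the minority with probability $\varepsilon<1/2$. We set $\mathbf s=y/2$ on the majority and $\mathbf s=-y/2$ on the minority. Then

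$$\mu_g^u=\varepsilon_g\big[f(uv+\mathbf r)+f(-uv-\mathbf r)\big]\,d\mathbf r\big|_\Gamma\otimes\delta_{\pm1/2},$$

and Assumption 2.1 holds.

**Training.** Let $P_n$ be the empirical law of $n$ independent examples, with $P_\infty=P$. Given example weights $\omega\ge0$, Gradient Descent is

$$w_0=0,\qquad w_{t+1}=w_t-h\nabla\mathcal L(w_t),\qquad \mathcal L(w)=\int\omega\,\ell(w\cdot a)\,dP_n. \tag{5}$$

ERM corresponds to $\omega\equiv1$. The step $h$ is fixed and weights are not renormalized. Every run is assumed to satisfy the usual stability condition $h\int\omega\,dP_n\le4$.

We decompose $w=\rho v+z$ with $z\in H$. The group test errors and the worst-group error are

$$\operatorname{err}_g(w)=P(w\cdot a\le0\mid g),\qquad \operatorname{WGE}(w)=\max_g\operatorname{err}_g(w).$$

**Conventions.** Statements about (5) hold on a single event of probability at least $1-1/n$, for all horizons in the range

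$$C_0\le T\le\frac1{C_0}\Big(\frac n{\log n}\Big)^3.\qquad\text{We write}\quad \Delta=T^{-1/6}\sqrt{\frac{\log n}n}. \tag{6}$$

For $n=\infty$ there is no upper limit and $\Delta=0$. The constant $C_0$ and all implied constants may depend on $P$, $k$, $h$ and the weighting rule. They do not depend on $n$ or on any training time.

## 3 Related Works

**Group identification.** Yang et al. (2024) prove that network outputs can separate the groups early in training. Ghaznavi et al. (2024) study when loss-based sampling can balance the groups in a Gaussian model. Garg et al. (2026) show that the error set is enriched in minority examples under an assumption on the group error rates. These results describe the selected examples, whereas ours describe the retrained classifier. We know of no earlier theorem showing that JTT matches the rate and constant obtained with group labels.

Weighting by the residual $1-p_y$ also underlies local case-control sampling (Fithian and Hastie, 2014). LaBonte et al. (2023) select retraining data using disagreement between checkpoints.

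**Learning speed.** With a positive margin, the weights grow logarithmically (Soudry et al., 2018), and the relative weight of a spurious feature decays slowly (Nagarajan et al., 2021). Liu et al. (2026) derive a $T^{-1/3}$ loss law for peaked targets under an alignment ansatz. Kühn et al. (2026) obtain it from boundary layers for Gaussian inputs in a high-dimensional limit. In their model, a $T^{-1/3}$ classification error comes from SGD noise, and annealing moves the exponent toward $1/2$. We use the same boundary-layer scaling. In our model, a spurious correlation produces that error even without noise.

**Logistic regression for halfspaces.** Frei et al. (2021) analyze Gradient Descent under a soft-margin condition. Ji et al. (2022) give error bounds containing a term $1/\|w\|$ in general and $1/\|w\|^2$ for radially Lipschitz densities. They also avoid the Lipschitz condition through a second phase on the perceptron loss. Their two terms anticipate the two rates of our baseline, Theorem 4.1. Our main contributions are Theorems 4.3–4.6.

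**Techniques.** Richardson extrapolation has been applied to iteration counts and regularization (Bach, 2021), and to SGD step sizes (Dieuleveut et al., 2020). We apply it to the inverse norm of the weights. We also use the classical slow-manifold expansion and the Poisson-equation method of stochastic approximation (Benveniste et al., 1990).

## 4 Main Results

We first describe training with known groups, which includes ERM. Write $m_-=\max(-m,0)$.

**Theorem 4.1** (Group weights). *Let $\omega=\lambda_g>0$ on group $g$. Set $\pi_j=\sum_g\lambda_g\mu_{g,j}$ and $\Phi_*=\min\Phi_{\pi_0}$. There are vectors $\zeta_0=\zeta(\pi_0),\zeta_1,\dots,\zeta_{k-1}$ in $H$, determined by $h$ and the $\pi_j$, such that*

$$\begin{aligned}\rho_T&=(3\Phi_*hT)^{1/3}\big(1+O(T^{-1/3}+T^{1/3}\Delta)\big),\\ z_T&=\sum_{j<k}\zeta_j\rho_T^{-j}+O(T^{-k/3}+T^{1/3}\Delta).\end{aligned} \tag{7}$$

*If $0\le j<k$ and $\zeta_i=0$ for all $i<j$, then*

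$$\operatorname{err}_g(w_T)=\frac{\int(\zeta_j\cdot\xi)_-\,d\mu_{g,0}}{\varepsilon_g\,(3\Phi_*hT)^{(j+1)/3}}+O\big(T^{-(j+2)/3}+\Delta\big). \tag{8}$$

*In particular, $\operatorname{WGE}(w_T)$ is $\Theta(T^{-1/3})$ if $\operatorname{corr}(\pi_0)\ne0$, and $O(T^{-2/3}+\Delta)$ otherwise.*

Although every finite sample has a positive margin, the weights grow like $T^{1/3}$ throughout the range (6).

### 4.1 Upweighting the mistakes

JTT runs ERM for $T_1$ steps and flags the examples with $w_{T_1}\cdot a\le0$. It then restarts (5) with weight $\lambda$ on flagged examples and weight $1$ on the others.

**Assumption 4.2** (One spurious direction). *There are two groups, a unit vector $e\in H$ and $\gamma_0>0$ such that $e\cdot\xi\ge\gamma_0$ on the majority and $e\cdot\xi\le-\gamma_0$ on the minority. Under $\mu$, the variable $e\cdot\xi$ has positive mean, and the part of $\xi$ orthogonal to $e$ has conditional mean zero given $e\cdot\xi$.*

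Example 2.3 satisfies this assumption. Only the next theorem uses it.

**Theorem 4.3** (JTT matches the true groups). *Let Assumption 4.2 hold, fix $\lambda>0$, and let $C_0\le T_1\le\sqrt T$.*

1. *JTT flags no majority example, and only a fraction $O(T_1^{-1/3})$ of the minority.*
2. *Its second run satisfies (7) and (8), with the same $\Phi_*$ and the same $\zeta_0,\dots,\zeta_{k-1}$ as the run with true group weights $(\lambda_{\rm maj},\lambda_{\rm min})=(1,\lambda)$.*
3. *Its worst-group error is $O(T^{-2/3}+\Delta)$ at*
$$\lambda=\lambda^*:=\frac{\int e\cdot\xi\,d\mu_{{\rm maj},0}}{\int|e\cdot\xi|\,d\mu_{{\rm min},0}},$$
*and $\Theta(T^{-1/3})$ at every other $\lambda$.*

JTT therefore does not need to recover the minority group. With $T_1\approx\sqrt T$ it misses almost all of it, and loses nothing at leading order.

### 4.2 Choosing the weighting rule

JTT needs the right $\lambda$. We now look for a rule that needs neither this knowledge nor any group structure. Let $\psi:\mathbb R\to(0,\infty)$ be nonincreasing and Lipschitz. Run ERM for $T_1$ steps, and restart (5) with $\omega=\psi(w_{T_1}\cdot a)$. The loss $-\log p_y$, the residual $1-p_y$ and the score $e^{-cp_y}$ with $c>0$ all have this form. Define $d\mu^\psi=\psi(\zeta^*\cdot\xi)\,d\mu$.

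**Theorem 4.4** (The loss is the only universal rule). *Let $C_0\le T_1\le T/C_0$, and let $w_T$ be the result of the second run.*

1. *If $\operatorname{corr}(\mu^\psi)\ne0$, then $\operatorname{WGE}(w_T)=\Theta(T^{-1/3})$.*
2. *If $\operatorname{corr}(\mu^\psi)=0$, then*
$$\operatorname{WGE}(w_T)=O\big((TT_1)^{-1/3}+T_1^{1/3}T^{-2/3}+\Delta\big).$$
*This is $O(T^{-1/2}+\Delta)$ for $T_1=\lceil\sqrt T\rceil$.*
3. *Case 2 occurs for every distribution satisfying Assumption 2.1 if and only if $\psi$ is a constant multiple of $\ell$.*

The loss works because, by (4), $\operatorname{corr}(\mu^\ell)=-\nabla\Phi_\mu(\zeta^*)=0$. This identity holds for any number of spurious features.

### 4.3 Correcting a single run

Run ERM once. For $i=0,\dots,k$, let $t_i=\lfloor2^{-i}T\rfloor$ and $N_i=\|w_{t_i}\|$. Define

$$\widehat w=\sum_{i=0}^k\frac{w_{t_i}}{N_i}\prod_{j\ne i}\frac{N_i}{N_i-N_j}. \tag{9}$$

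For $k=1$, this classifies with $w_T-w_{\lfloor T/2\rfloor}$.

**Theorem 4.5** (Checkpoint extrapolation). *The classifier (9) satisfies*

$$\operatorname{WGE}(\widehat w)=O\big(T^{-(k+1)/3}+\Delta\big).$$

The formula uses no group labels, group proportions or validation data.

The same cancellation works in one-pass training, where the number of steps is the number of samples. Let $w_0=0$ and $w_{t+1}=w_t+h\,\sigma(-w_t\cdot a_t)\,a_t$, with independent examples $a_t$ drawn from $P$. Let $\bar w_1$ and $\bar w_2$ be the averages of $w_t$ over $[T,2T)$ and $[2T,3T)$.

**Theorem 4.6** (One-pass SGD). *For every fixed $h\in(0,1]$,*

$$\operatorname{WGE}(\bar w_2-\bar w_1)=O_{\mathbb P}(T^{-2/3}).$$

*If $\operatorname{corr}(\mu)\neq0$ and $h$ is small enough, then $\operatorname{WGE}(\bar w_2)$ has exact order $T^{-1/3}$ in probability.*

Appendix B proves Theorem 4.1, Appendix C proves Theorems 4.3–4.5, and Appendix D proves Theorem 4.6.

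## 5 Consequences for Generalization Under Distribution Shift

Our upper bounds on WGE are proved by bounding $\|z\|/\rho$, and a misclassified point has $u\le\|z\|/\rho$. They therefore hold for every test law $P'$ with bounded features, the same labelling rule and $P'(u\le r)=O(r)$. The spurious correlations of $P'$ may be arbitrary.

The dependence on the imbalance can be made explicit.

**Corollary 5.1.** *Consider Example 2.3 with $k=2$, $n=\infty$ and $h\le1$. Let $q=2\int_\Gamma f$.*

1. *ERM eventually makes no majority errors, while $\operatorname{err}_{\rm min}(w_T)\sim\kappa(\varepsilon)(hT)^{-1/3}$. Here $\kappa(\varepsilon)^3\sim 2q^2\log(1/\varepsilon)/(3\varepsilon)$ as $\varepsilon\to0$.*
2. *With $\lambda=(1-\varepsilon)/\varepsilon$, true group weights and JTT (with $T_1$ as in Theorem 4.3) both give each group the error $\kappa'\,((1-\varepsilon)hT)^{-2/3}+O(T^{-1})$. The constant $\kappa'$ does not depend on $\varepsilon$.*
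3. *Under condition (11) below, $\kappa'>0$ and no fixed positive group weights achieve $\operatorname{WGE}=o(T^{-2/3})$. Three ERM checkpoints achieve $O(T^{-1})$.*
4. *The weights $1-p_y$ give the two groups asymptotically equal total weight as $T_1\to\infty$. Nevertheless, they fall under case 1 of Theorem 4.4.*

*Proof.* By symmetry, $\zeta^*$ points along the spurious coordinate. Thus $\zeta^*\cdot\xi=\pm b$ on the two groups, where $b>0$ solves

$$(1-\varepsilon)\ell(b)=\varepsilon\,\ell(-b). \tag{10}$$

Since $z_T\to\zeta^*$, all majority margins are eventually positive. By (8), $\kappa(\varepsilon)=qb/(3\Phi_*)^{1/3}$, with $\Phi_*=q[(1-\varepsilon)\Lambda(b)+\varepsilon\Lambda(-b)]$. As $\varepsilon\to0$, (10) gives $e^{-b}\sim\varepsilon b$. Hence $b\sim\log(1/\varepsilon)$ and $\Phi_*\sim q\varepsilon b^2/2$, proving part 1.

For $\lambda=\lambda^*=(1-\varepsilon)/\varepsilon$, the measures $\pi_j/(1-\varepsilon)$ do not depend on $\varepsilon$ and are even in the spurious coordinate. So $\zeta_0=0$, and $\Phi_*/(1-\varepsilon)$ does not depend on $\varepsilon$. By (16), $\zeta_1$ does not depend on $\varepsilon$ and has no spurious component. It is nonzero exactly when

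$$\int_\Gamma\mathbf r\,\partial_vf(\mathbf r)\,d\mathbf r\ne0. \tag{11}$$

Parts 2 and 3 now follow from Theorems 4.1, 4.3 and 4.5.

For part 4, Lemma A.2 shows that the total residual weights of the groups are $(q\varepsilon_g\ell(\pm b)+o(1))/\rho_{T_1}$. Their leading terms agree by (10). However, $\sigma(-m)/\ell(m)$ is strictly increasing, so (10) also gives $(1-\varepsilon)\sigma(-b)>\varepsilon\sigma(b)$. Hence $\operatorname{corr}(\mu^\psi)\ne0$. □

Part 4 shows that equal group totals are not sufficient. The balance has to hold at the decision boundary.

## 6 Discussion

The results assume frozen features, fixed dimension and noiseless labels. The remainder terms are not uniform in $\varepsilon$. Theorem 4.3 needs Assumption 4.2, and its fast rate needs the factor $\lambda^*$. We do not claim that the bound in case 2 of Theorem 4.4 is sharp.

Our comparisons are between methods built on the logistic loss with a fixed step. They are not minimax statements, since any halfspace that separates all $n$ examples has error $O(\log n/n)$. We report no experiments.

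## 7 Conclusion

When noiseless classes touch, a spurious correlation at the boundary lowers the exponent of the worst-group error. Under one spurious direction, JTT repairs this as well as true group weights do. Without that structure, loss weighting still improves the exponent, and checkpoint extrapolation improves it further.

## References

F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science*, 2021.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.

W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 2014.

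S. Frei, Y. Cao, and Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*, 2021.

A. Garg, U. Aïvodji, S. Ebrahimi Kahou, and V. Michalski. Discovering latent groups for robust classification. arXiv:2606.23609, 2026.

M. Ghaznavi et al. Trained models tell us how to make them robust to spurious correlation without group annotation. arXiv:2410.05345, 2024.

B. Y. Idrissi, M. Arjovsky, M. Pezeshki, and D. Lopez-Paz. Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*, 2022.

N. Ikeda and S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland, 1989.

Z. Ji, K. Ahn, P. Awasthi, S. Kale, and S. Karp. Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419, 2022.

P. Kenfack, U. Aïvodji, and S. Ebrahimi Kahou. GradTune: last-layer fine-tuning for group robustness without group annotation. *Workshop on Spurious Correlation and Shortcut Learning*, 2025.

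P. Kirichenko, P. Izmailov, and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*, 2023.

M. Kühn, Y. Thelge, and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.

T. LaBonte, V. Muthukumar, and A. Kumar. Towards last-layer retraining for group robustness with fewer annotations. *NeurIPS*, 2023.

E. Z. Liu et al. Just train twice: improving group robustness without training group information. *ICML*, 2021.

Y. Liu, Z. Liu, C. Pehlevan, and J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.

B. A. Lompo and P. Kenfack. Characterizing gradient descent dynamics under spurious correlations. Preprint.

V. Nagarajan, A. Andreassen, and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. *ICLR*, 2021.

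S. Qiu, A. Potapczynski, P. Izmailov, and A. G. Wilson. Simple and fast group robustness by automatic feature reweighting. *ICML*, 2023.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

Y. Yang, E. Gan, G. K. Dziugaite, and B. Mirzasoleiman. Identifying spurious biases early in training through the lens of simplicity bias. *AISTATS*, 2024.

# Appendix

## A Notations and Preliminary Estimates

Put $\beta=\log n/n$, with $\beta=0$ if $n=\infty$. Put $R_t=t^{1/3}$ and $R=R_T$, so that $\Delta=\sqrt{\beta/R}$. Taking $C_0$ large in (6) makes both $1/R$ and $\beta R$ as small as needed. Since $u>0$, the coordinate $\rho_t$ is nondecreasing in every run. We use

$$\int_0^\infty\sigma(-r-m)\,dr=\ell(m),\qquad\int_0^\infty r\,\sigma(-r-m)\,dr=\Lambda(m). \tag{12}$$

Assumption 2.1 gives $P(u\le r)\le Cr$ for all $r>0$. With $\mu_g^0=\mu_{g,0}$, it also gives $\gamma,r_0\in(0,1]$ such that

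$$\sum_g\mu_g^u\{e\cdot\xi\le-\gamma\}\ge\gamma\qquad\text{for all unit }e\in H\text{ and }0\le u\le r_0. \tag{13}$$

Indeed, $\nu\{|e\cdot\xi|\ge\gamma\}\ge\int(e\cdot\xi)^2d\nu-\gamma^2\nu(H)$, which is bounded below uniformly in $e$ for small $\gamma$. The symmetry of $\nu$ and (2) then yield (13).

### A.1 Population Integrals

**Lemma A.1.** *Let $w=\rho v+z$ with $\rho>0$, and let $\vartheta=z/\rho$. Then*

$$\varepsilon_g\operatorname{err}_g(w)=\int(\vartheta\cdot\xi)_-\,d\mu_{g,0}+O(\|\vartheta\|^2).$$

*Moreover, $\operatorname{WGE}(w)=\Theta(\|\vartheta\|)$ for small $\vartheta$.*

*Proof.* An error occurs exactly when $u\le(\vartheta\cdot\xi)_-$, which forces $u\le\|\vartheta\|$. We may assume $\|\vartheta\|\le\delta$. Replacing $\mu_g^u$ by $\mu_{g,0}$ on this range costs $O(\|\vartheta\|^2)$. The main terms sum to at least $\gamma^2\|\vartheta\|$ by (13). □

**Lemma A.2.** *If $|\varphi(r,\xi)|\le C(1+r)e^{-r}$ and $\rho\ge1$, then*

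$$\rho\int_{\text{group }g}\varphi(\rho u,\xi)\,dP=\sum_{j<k}\rho^{-j}\iint_{r>0}r^j\varphi(r,\xi)\,dr\,d\mu_{g,j}+O(\rho^{-k}).$$

*Proof.* The region $u>\delta$ contributes an exponentially small amount. On the rest, substitute $r=\rho u$ and apply (2). Extending the integrals from $r\le\delta\rho$ to all $r>0$ adds another exponentially small amount. □

### A.2 Sampling

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $D$, with probability at least $1-2p$, every set $S$ in the class satisfies

$$P(S)-P_n(S)\le\alpha\sqrt{P(S)},\qquad P_n(S)-P(S)\le\alpha\sqrt{P_n(S)},$$

where $\alpha^2=4(D\log(2n+1)+\log(4/p))/n$.

Apply this with $p=1/(2n)$ to intersections of one group with at most three halfspaces in the variable $a$. With probability at least $1-1/n$, all such sets satisfy

$$|P_n(S)-P(S)|\le C\big(\sqrt{\beta P(S)}+\beta\big). \tag{14}$$

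Summing over groups gives the same bound without the group constraint. The rest of Appendices A–C is deterministic on this event, which allows both stages to use the same sample.

**Lemma A.3.** *Let $\omega\le M$ be either constant on each group or of the form $\psi(w'\cdot a)$ with $\psi$ nonincreasing. Let $w=\rho v+z$ with $\|z\|\le M$ and $1\le\rho\le M/\beta$. If $L(a)$ is $\rho u$ or a coordinate of $\xi$, then*

$$\Big|\int\omega\,\sigma(-w\cdot a)\,L(a)\,d(P_n-P)\Big|\le C\sqrt{\beta/\rho},$$

*where $C$ depends only on $P$ and $M$.*

*Proof.* Write $\sigma(-w\cdot a)=\int_{\mathbb R}\sigma'(m)\mathbf 1\{w\cdot a\le m\}\,dm$, and set $B_m=1+M+|m|$. The halfspace $\{w\cdot a\le m\}$ has probability at most $CB_m/\rho$, and $|L|\le B_m$ on its data points.

There, $L$ is a signed mixture of halfspace indicators with total mass at most $2B_m$. On each group, $\omega$ is such a mixture with mass at most $M$. By (14), the deviation is at most

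$$C\int\sigma'(m)\,B_m\big(\sqrt{\beta B_m/\rho}+\beta\big)\,dm\le C\sqrt{\beta/\rho}.\qquad\square$$

### A.3 Locating the Iterates

**Lemma A.4.** *Suppose $0\le\omega\le M$, and $\omega\ge1/M$ on $\{u\le1/K\}$ for some $K\ge1$. There is $C_1$, depending only on $P$, $h$ and $M$, such that $C_1K\le R\le1/(C_1\beta)$ implies*

$$R/C_1\le\rho_T\le C_1R,\qquad\|z_T\|\le C_1,\qquad\|\nabla\mathcal L(w_T)\|\le C_1R^{-2}.$$

*Proof.* **Step 1: Upper bounds.** By (14), $P_n(u\le r)\le C(r+\beta)$. Hence

$$\mathcal L(Rv)\le M\int_0^\infty\sigma(-m)\,P_n(u\le m/R)\,dm\le C/R.$$

The loss is convex and its gradient is $(1/h)$-Lipschitz. The gradient step is therefore nonexpansive, so $\|\nabla\mathcal L(w_t)\|$ is nonincreasing. The standard one-step inequalities also hold:

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac h2\|\nabla\mathcal L(w_t)\|^2,$$

$$\|w_{t+1}-w\|^2+2h\big(\mathcal L(w_{t+1})-\mathcal L(w)\big)\le\|w_t-w\|^2.$$

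Summing the second with $w=Rv$ gives $\|w_t-Rv\|^2+2ht\,\mathcal L(w_t)\le CR^2$ for $t\le T$. Thus $\|w_T\|\le CR$, and $\mathcal L(w_t)\le C'/R$ for $\lfloor T/2\rfloor\le t\le T$. Summing the first over this window gives $\|\nabla\mathcal L(w_T)\|^2\le CR^{-4}$.

**Step 2: Lower bound on the loss.** Let $e=z_T/\|z_T\|$, or any unit vector of $H$ if $z_T=0$. For $C\beta\le r\le\min(r_0,1/K)$, (13) and (14) give $P_n(u\le r,\ e\cdot\xi\le-\gamma)\ge\gamma r/2$. Therefore

$$\frac{C'}R\ge\mathcal L(w_T)\ge\frac{\gamma r}{2M}\,\ell\big(\rho_Tr-\gamma\|z_T\|\big).$$

Take $r=A/R$ with $A=2MC'/(\gamma\ell(1))$. This choice is allowed when $C_1$ is large. We obtain $A\rho_T/R-\gamma\|z_T\|\ge1$. Together with $\rho_T\le CR$, this bounds $\rho_T$ from below and $\|z_T\|$ from above. □

## B Local Version of Theorem 4.1

The following statement contains Theorem 4.1 and will also apply to JTT.

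**Proposition B.1.** *Fix $M,c_1>0$. Suppose $0\le\omega\le M$, and $\omega=\lambda_g$ on group $g$ wherever $u\le c_1T^{-1/6}$. Elsewhere the weights are arbitrary and may depend on the sample. Then all conclusions of Theorem 4.1 hold, with the same $\Phi_*$ and $\zeta_j$.*

*Proof.* Write $\Phi=\Phi_{\pi_0}$, $\tau_t=1/\rho_t$, $\eta_t=R_t^{-k}+\sqrt{\beta R_t}$ and $t_*=\lceil T^{2/3}\rceil$.

**Step 1: The updates.** Apply Lemma A.4 with $K$ of order $T^{1/6}$. For $t_*/2\le t\le T$, it gives $\rho_t\asymp R_t$ and $z_t=O(1)$.

On this range, $\rho_tT^{-1/6}\ge cT^{1/18}$. Replacing $\omega$ by $\lambda_g$ everywhere thus changes the gradient by $O(e^{-cT^{1/18}})=O(\tau_t^{k+2})$. Lemmas A.3 and A.2 now give

$$\begin{aligned}z_{t+1}&=z_t+h\tau_t\big(F(\tau_t,z_t)+O(\eta_t)\big),\\ \rho_{t+1}&=\rho_t+h\tau_t^2\big(G(\tau_t,z_t)+O(\eta_t)\big),\end{aligned} \tag{15}$$

where

$$F(\tau,z)=\sum_{j<k}\tau^j\iint_{r>0} r^j\sigma(-r-z\cdot\xi)\,\xi\,dr\,d\pi_j,$$

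$$G(\tau,z)=\sum_{j<k}\tau^j\iint_{r>0} r^{j+1}\sigma(-r-z\cdot\xi)\,dr\,d\pi_j.$$

Both functions are smooth. By (12), $F(0,z)=-\nabla\Phi(z)$ and $G(0,z)=\Phi(z)$.

**Step 2: An almost invariant curve.** For a polynomial $Z(\tau)=\sum_{j<k}\zeta_j\tau^j$, define near $\tau=0$

$$S(\tau)=\frac{\tau}{1+h\tau^3G(\tau,Z(\tau))},\qquad D(\tau)=F(\tau,Z(\tau))+\frac{Z(\tau)-Z(S(\tau))}{h\tau}.$$

Since $\tau-S(\tau)=O(\tau^4)$, the function $D$ is smooth and its second term is $O(\tau^3)$. Choose $\zeta_0=\zeta(\pi_0)$, so that $D(0)=0$.

For $j\ge1$, adding a vector $p$ to $\zeta_j$ changes the first term of $D$ by $-\tau^j\nabla^2\Phi(\zeta_0)p+O(\tau^{j+1})$. It changes the second term by $O(\tau^{j+2})$. The Hessian is invertible, so $\zeta_1,\dots,\zeta_{k-1}$ can be chosen successively, in a unique way, to make $D(\tau)=O(\tau^k)$. This construction uses only $h$ and the $\pi_j$. For $k\ge2$ it gives

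$$\zeta_1=\nabla^2\Phi(\zeta_0)^{-1}\int\Lambda(\zeta_0\cdot\xi)\,\xi\,d\pi_1. \tag{16}$$

**Step 3: Attraction to the curve.** Let $d_t=z_t-Z(\tau_t)$. By (15), $\tau_{t+1}=S(\tau_t)+O(\tau_t^4(\|d_t\|+\eta_t))$. Hence

$$d_{t+1}=d_t+h\tau_t\big[F(\tau_t,z_t)-F(\tau_t,Z(\tau_t))\big]+h\tau_tD(\tau_t)+O\big(\tau_t\eta_t+\tau_t^4\|d_t\|\big).$$

The bracket equals $-(A_t+O(\tau_t))d_t$, where $A_t$ is an average of Hessians of $\Phi$. Since $cI\preceq A_t\preceq CI$, we get

$$\|d_{t+1}\|\le(1-c/R_t)\|d_t\|+C\eta_t/R_t.$$

For $t\in[t_*,T]$, iterate this from $\lceil t/2\rceil$ to $t$. It yields $\|d_t\|\le Ce^{-cR_t^2}+C\eta_t=O(\eta_t)$. At $t=T$ this is the second line of (7).

**Step 4: Growth of the norm.** Step 3 and (15) give

$$\rho_{t+1}^3-\rho_t^3=3h\Phi_*+O\big(R_t^{-1}+\sqrt{\beta R_t}\big),\qquad t_*\le t<T.$$

Summing, and using $\rho_{t_*}^3=O(T^{2/3})$, proves the first line of (7).

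**Step 5: The errors.** If $\zeta_i=0$ for $i<j$, then (7) gives

$$z_T/\rho_T=\zeta_j\,(3\Phi_*hT)^{-(j+1)/3}+O(R^{-j-2}+\Delta).$$

Lemma A.1 yields (8). The last assertion of Theorem 4.1 follows because $\zeta_0=0$ exactly when $\operatorname{corr}(\pi_0)=0$. □

## C Proofs for the Methods without Group Labels

### C.1 Proof of Theorem 4.3

**Step 1: The offset of the first model.** By (4) and Assumption 4.2, $\nabla\Phi_\mu(be)$ is parallel to $e$ for every real $b$. The minimizer of $\Phi_\mu$ on the line $\mathbb Re$ is therefore its global minimizer. Since $e\cdot\nabla\Phi_\mu(0)<0$, we have $\zeta^*=be$ with $b>0$.

For $C_0$ large, Theorem 4.1 gives

$$\|z_{T_1}-be\|\le b\gamma_0/2,\qquad \rho_{T_1}\asymp T_1^{1/3}\le T^{1/6}.$$

**Step 2: The flagged set.** Every majority example has margin at least $b\gamma_0/2$, so none is flagged. A flagged example has $u\le CT_1^{-1/3}$. By (14), such examples form a fraction $O(T_1^{-1/3})$ of the minority. This proves part 1.

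A minority example has margin at most $\rho_{T_1}u-b\gamma_0/2$. Hence there is $c_1>0$, independent of $T_1$, such that all minority examples with $u\le c_1T^{-1/6}$ are flagged. In that layer the JTT weights equal the true group weights. Proposition B.1 proves part 2.

**Step 3: The factor $\lambda^*$.** The sign of $e\cdot\xi$ determines the group. By Assumption 4.2, each $\operatorname{corr}(\mu_{g,0})$ is therefore parallel to $e$. It follows that $\operatorname{corr}(\mu_{{\rm maj},0}+\lambda\mu_{{\rm min},0})$ vanishes exactly at $\lambda=\lambda^*$. This proves part 3. □

### C.2 Proof of Theorem 4.4

**Step 1: The offset of the second model.** Let $w'=\rho'v+z'$ be the first model and put $R'=T_1^{1/3}$. Theorem 4.1 gives $\rho'\asymp R'$ and $z'=\zeta^*+O(1/R'+\sqrt{\beta R'})$.

The weights $\psi(w'\cdot a)$ are thus bounded above, and bounded below on $\{u\le1/R'\}$. Lemma A.4 with $K=R'$ gives, for the second run,

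$$\rho_T\asymp R,\qquad z_T=O(1),\qquad\rho_T\nabla_z\mathcal L(w_T)=O(1/R).$$

By Lemmas A.3 and A.2,

$$-\rho_T\nabla_z\mathcal L(w_T)=\iint_{r>0}\psi\Big(\frac{\rho'r}{\rho_T}+z'\cdot\xi\Big)\sigma(-r-z_T\cdot\xi)\,\xi\,dr\,d\mu+O\big(R^{-1}+\sqrt{\beta R}\big).$$

Put $\alpha=1/R'+R'/R+\sqrt{\beta R}$. Since $\psi$ is Lipschitz, replacing its argument by $\zeta^*\cdot\xi$ costs $O(\alpha)$. By (12), the integral then becomes $-\nabla\Phi_{\mu^\psi}(z_T)$. Thus $\nabla\Phi_{\mu^\psi}(z_T)=O(\alpha)$, and strong convexity gives

$$z_T=\zeta(\mu^\psi)+O(\alpha).$$

The quantity $\alpha$ is small when $C_0$ is large. Parts 1 and 2 follow from Lemma A.1.

**Step 2: The loss always works.** By (4), $\operatorname{corr}(\mu^\ell)=-\nabla\Phi_\mu(\zeta^*)=0$. The same holds for multiples of $\ell$.

**Step 3: Every other rule fails somewhere.** Suppose $\psi/\ell$ is not constant. By continuity, it is not constant on some finite symmetric set $E\subset\mathbb R\setminus\{0\}$. Consider two linear forms on $\mathbb R^E$:

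$$L_\ell(p)=\sum_{m\in E}p_m\,m\,\ell(m),\qquad L_\psi(p)=\sum_{m\in E}p_m\,m\,\psi(m).$$

They are not proportional. The kernel of $L_\ell$ meets the open positive orthant, because its coefficients take both signs. Hence some strictly positive probability vector $p$ has $L_\ell(p)=0$ and $L_\psi(p)\ne0$.

Take $d=2$, identify $H$ with $\mathbb R$, and put $N=2\max E$. Independently, let $u$ be uniform on $(0,1/2)$, let $\xi=m/N$ with probability $p_m$, and let $y$ be a fair sign. Set $x=y(uv+\xi)$, and let the sign of $\xi$ define the group. Assumption 2.1 holds for every $k$.

The equation $L_\ell(p)=0$ says that $\zeta^*=N$. Therefore $\operatorname{corr}(\mu^\psi)=2L_\psi(p)/N\ne0$. □

### C.3 Proof of Theorem 4.5

Let $W(\tau)=v+\tau Z(\tau)$, where $Z$ is the polynomial of Appendix B for ERM. Put $\alpha=R^{-k-1}+\Delta$. By (7),

$$w_{t_i}=\rho_{t_i}\big(W(1/\rho_{t_i})+O(\alpha)\big).$$

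The map $\tau\mapsto\tau/\|W(\tau)\|$ is smooth and has derivative $1$ at zero. There is therefore a smooth curve $U$ near zero with

$$U\Big(\frac\tau{\|W(\tau)\|}\Big)=\frac{W(\tau)}{\|W(\tau)\|},\qquad U(0)=v.$$

It follows that $w_{t_i}/N_i=U(1/N_i)+O(\alpha)$.

The products in (9) are the Lagrange coefficients for evaluation at $0$ from the nodes $1/N_0,\dots,1/N_k$. They reproduce polynomials of degree at most $k$. They are also bounded, since (7) gives

$$N_i/N_{i+1}=2^{1/3}\big(1+O(R^{-1}+\sqrt{\beta R})\big).$$

All nodes are $O(1/R)$. Taylor's formula for $U$ therefore gives $\widehat w=v+O(\alpha)$, and Lemma A.1 completes the proof. □

## D Proof of Theorem 4.6

Here $\mathcal L$ is the unweighted population loss, $\Phi=\Phi_\mu$, and $\mathbb E_t$ is expectation given $a_0,\dots,a_{t-1}$. Write $\bar w_i=\bar\rho_iv+\bar z_i$.

**Step 1: A priori bounds.** Convexity, the inequality $(\ell')^2\le\ell$ and $h\le1$ give

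$$\|w_{t+1}-Rv\|^2\le\|w_t-Rv\|^2+2h\,\ell(Ru_t)-h\,\ell(w_t\cdot a_t).$$

Sum over $t<3T$ and use $\mathbb E\,\ell(Ru_t)=O(1/R)$. Markov's inequality yields

$$\max_{t\le3T}\|w_t\|=O_{\mathbb P}(R),\qquad\sum_{t<3T}\mathcal L(w_t)=O_{\mathbb P}(R^2). \tag{17}$$

By (13), $\mathcal L(w)\ge\gamma r\,\ell(\rho r-\gamma\|z\|)$ whenever $\rho\ge0$ and $r\le r_0$. Taking $r=r_0\gamma(1+\|z\|)/(2+2\|w\|)$ gives

$$\mathcal L(w)\ge c\,\frac{(1+\|z\|)^2}{1+\|w\|}\ge\frac c{1+\rho}.$$

Since $\rho_t$ is nondecreasing, (17) implies

$$\sum_{t<3T}(1+\|z_t\|)^2=O_{\mathbb P}(R^3),\qquad 1/\rho_T=O_{\mathbb P}(1/R). \tag{18}$$

**Step 2: The signal survives subtraction.** The increments $I_t=\rho_{t+1}-\rho_t$ lie in $[0,1]$. Restricting to $u\le r_0/(1+\rho_t)$ and $z_t\cdot\xi\le0$, we get $\mathbb E_tI_t\ge c(1+\rho_t)^{-2}$ from (13).

Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_t(\frac12\mathbb E_tI_t-I_t)$ has mean at most one over any fixed window. Consequently

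$$2(\bar\rho_2-\bar\rho_1)\ge\rho_{2T}-\rho_{\lfloor3T/2\rfloor}\ge\frac{cT}{(1+\rho_{2T})^2}-O_{\mathbb P}(1).$$

Together with (17), this shows

$$1/(\bar\rho_2-\bar\rho_1)=O_{\mathbb P}(1/R). \tag{19}$$

**Step 3: A Poisson equation.** For $r>0$, put $J(z;r,\xi)=h\sigma(-r-z\cdot\xi)\xi$. Define

$$\mathcal A\chi(z)=\iint_{r>0}\big[\chi(z+J(z;r,\xi))-\chi(z)\big]\,dr\,d\mu.$$

We claim that there are $\bar\zeta\in H$ and a Lipschitz map $\chi:H\to H$ with

$$\mathcal A\chi(z)=\bar\zeta-z,\qquad\|\bar\zeta-\zeta^*\|\le C_2\sqrt h, \tag{20}$$

where $C_2$ does not depend on $h$.

Let $X_s$ make the jumps $J(X_{s-};r,\xi)$ at the points of a Poisson measure of intensity $ds\,dr\,d\mu$. By (12), $\iint J\,dr\,d\mu=-h\nabla\Phi$. As a function of $z$, the coefficient $J$ is Lipschitz with linear growth in both $L^1(dr\,d\mu)$ and $L^2(dr\,d\mu)$.

A Poisson-driven equation with Lipschitz drift and such an $L^2$ jump coefficient has a unique strong solution (Ikeda and Watanabe, 1989, Theorem IV.9.1). This solution is Markov and has finite second moments. By the $L^1$ bound, $X$ is a pure-jump process of finite variation.

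Let $c_0$ be the strong convexity constant of $\Phi$. For fixed $(r,\xi)$, the map $-J/h$ is the gradient of a convex, $\frac14$-smooth function. Writing $J$ and $J'$ for its values at $z$ and $z'$, we obtain

$$\|z+J-z'-J'\|^2-\|z-z'\|^2\le(z-z')\cdot(J-J').$$

The right side integrates to at most $-c_0h\|z-z'\|^2$. Driving two solutions by the same Poisson measure shows that $f_s(z):=\mathbb E[X_s\mid X_0=z]$ is $e^{-c_0hs/2}$-Lipschitz.

For $V(z)=\|z-\zeta^*\|^2$, we also have

$$\mathcal AV\le-2c_0hV+Ch^2(1+\sqrt V)\le-c_0hV+C'h^2,$$

with constants independent of $h\le1$. Hence $\mathbb EV(X_s)$ is bounded in $s$, and its upper limit is at most $C'h/c_0$.

By the Markov property, $\|f_{s+s'}(z)-f_s(z)\|\le e^{-c_0hs/2}\,\mathbb E\|X_{s'}-z\|$. So $f_s(z)$ converges exponentially fast to a vector $\bar\zeta$. This vector does not depend on $z$ and satisfies the bound in (20).

Set $\chi=\int_0^\infty(f_s-\bar\zeta)\,ds$, which is Lipschitz. Then

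$$\int_0^s\mathbb E\,\mathcal A\chi(X_{s'})\,ds'=\mathbb E\chi(X_s)-\chi(z)=\int_0^s\big(\bar\zeta-f_{s'}(z)\big)\,ds'.$$

The first equality holds because a Lipschitz function of a pure-jump path of finite variation changes by the sum of its jumps. The second is the Markov property. The function $\mathcal A\chi$ is continuous with linear growth. Dividing by $s$ and letting $s\to0$ proves (20).

**Step 4: Both windows have the same offset.** Let $D_t=\chi(z_{t+1})-\chi(z_t)$. Then

$$\|D_t\|\le C\sigma(-w_t\cdot a_t)\le C\sigma(\|z_t\|-\rho_tu_t).$$

Compute $\rho_t\mathbb E_tD_t$ by substituting $r=\rho_tu$. We discard $u>\delta$, replace $\sum_g\mu_g^u$ by $\mu$, and extend the integral to all $r>0$. Each of these operations costs at most

$$\frac C{\rho_t}\int_0^\infty r\,\sigma(\|z_t\|-r)\,dr\le\frac{C(1+\|z_t\|)^2}{\rho_t}.$$

For the first operation this uses $b^2\sigma(m-b)\le2\int_0^br\sigma(m-r)\,dr$ with $b=\delta\rho_t$. By (20),

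$$z_t-\bar\zeta=-\rho_tD_t+\rho_t(D_t-\mathbb E_tD_t)+O\big((1+\|z_t\|)^2/\rho_t\big).$$

Sum over either averaging window. Each of the three sums is $O_{\mathbb P}(R^2)$.

- For the first, summation by parts and monotonicity of $\rho_t$ give the bound $3\rho_{3T}\max_{t\le3T}\|\chi(z_t)\|$. Now apply (17).
- The second is a martingale. Its predictable quadratic variation is at most $C\sum_t\rho_t^2\mathcal L(w_t)=O_{\mathbb P}(R^4)$. Stop it before this variation exceeds a large multiple of $R^4$, and apply Chebyshev's inequality.
- The third is controlled by (18).

Dividing by $T=R^3$ gives $\bar z_i=\bar\zeta+O_{\mathbb P}(1/R)$ for $i=1,2$.

**Step 5: Conclusion.** By (19),

$$\frac{\|\bar z_2-\bar z_1\|}{\bar\rho_2-\bar\rho_1}=O_{\mathbb P}(R^{-2}),$$

and Lemma A.1 proves the first assertion.

If $\operatorname{corr}(\mu)\ne0$, then $\zeta^*\ne0$, and (20) gives $\bar\zeta\ne0$ for small $h$. By (17) and (18), $\bar\rho_2$ has exact order $R$ in probability. Lemma A.1 then shows that $\operatorname{WGE}(\bar w_2)$ has exact order $1/R=T^{-1/3}$ in probability. □
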